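# First and Second Order Accuracy in Convolutional Dictionary Learning from Image Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convolutional dictionary learning saves memory by training on $n\times n$ tiles instead of whole images. Liu, Garcia-Cardona, Wohlberg and Yin cut the tiles from a fixed grid, code them with circular boundary conditions, and report that twice the kernel width is enough to avoid artifacts. We determine the worst-case price of tiling, measured by the excess per-pixel loss on whole images. The images are bounded, the kernel size, number of kernels and regularization parameter are fixed and nontrivial, and learners see tiles without their positions. On a fixed grid the price is $\Theta(1/n)$, both for the circular objective and for the best possible method. With randomly positioned tiles the circular objective still pays $\Theta(1/n)$, but the best possible method pays $\Theta(1/n^2)$. The last lower bound comes from two images that have the same multiset of $n\times n$ patches and incompatible optimal dictionaries. The upper bounds concern global minimizers. They rest on a bound for convolutional sparse codes that is uniform in the image size and the dictionary.

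**Key words.** convolutional sparse coding, convolutional dictionary learning, image splitting, boundary conditions, minimax lower bound

## 1. Introduction

### 1.1. Convolutional dictionary learning

*Convolutional sparse coding* approximates an image $\mathbf s$ with $N$ pixels by $D\mathbf x=\sum_{m=1}^M\mathbf d_m*\mathbf x_m$, where the kernels $\mathbf d_m$ have size $k\times k$ and the coefficient maps $\mathbf x_m$ are sparse. The quality of a dictionary $\mathbf d$ on $\mathbf s$ is

$$
f(\mathbf d;\mathbf s)=\min_{\mathbf x}\,l(\mathbf d,\mathbf x;\mathbf s),\qquad
l(\mathbf d,\mathbf x;\mathbf s)=\tfrac12\|D\mathbf x-\mathbf s\|_2^2+\lambda\|\mathbf x\|_1 . \tag{1}
$$

For a distribution $P$ of images, *convolutional dictionary learning* (CDL) is the problem

$$
\min_{\mathbf d\in\mathrm C}\ F_P(\mathbf d)=\frac1N\,\mathbb E_{\mathbf s\sim P}f(\mathbf d;\mathbf s),\qquad
\mathrm C=\{\mathbf d:\|\mathbf d_m\|_2\le1\ \text{for all }m\}. \tag{2}
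$$

We call $\mathcal E_P(\mathbf d)=F_P(\mathbf d)-\min_{\mathrm C}F_P$ the *excess loss*. Up to normalization, $F_P$ is the test criterion used in [1].

### 1.2. Learning from tiles

The frequency-domain second-order method of [1] stores $\mathcal O(M^2N)$ numbers. This cost is reduced by training on tiles of $\tilde N=n\times n$ pixels, each treated as a separate signal. Two ways of producing tiles have been proposed.

*Region-sampling* [2] takes tiles at random positions.

*Image-splitting* [1, Sec. 4.2] takes them from a fixed grid. It was introduced to replace region-sampling, which covers an image unevenly.

In both schemes a tile is coded with circular boundary conditions. A geometric argument and experiments lead [1] to the conclusion that $n\ge2k$ suffices to avoid boundary artifacts. The convergence theorem of [1], when applied to tiles, concerns the loss on tiles. It leaves open how much is lost on whole images, and how much of that loss a better algorithm could recover.

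### 1.3. Contribution of this article

We answer both questions up to constant factors, for images with pixels in $[-1,1]$ and for every fixed $k\ge2$, $M\ge1$ and $0<\lambda<k$. For $\lambda\ge k$ the zero code is always optimal and there is nothing to learn.

| Source of tiles | Circular objective | Best possible method |
|---|---|---|
| Fixed grid (splitting) | $\Theta(1/n)$ | $\Theta(1/n)$ |
| Random positions (sampling) | $\Theta(1/n)$ | $\Theta(1/n^2)$ |

*Table 1. Worst-case excess loss for $n\ge 2k$, with unlimited tiles and exact global minimization. Learners do not see tile positions. Constants depend on $k,M,\lambda$.*

The results behind Table 1 are as follows.

1. There are two images with identical multisets of $n\times n$ patches such that every dictionary has excess loss $\Omega(1/n^2)$ on one of them (Theorem 1). Hence no tile size and no boundary handling make learning from tiles exact.
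2. The order $1/n^2$ is attained by minimizing a loss computed from truncated sparse coding on randomly positioned tiles (Proposition 5).
3. The fixed grid and the circular objective each force the order $1/n$, and the scheme of [1] loses no more than that at its global minimizers (Propositions 2–4).
4. The minimizers of (1) are bounded pointwise by a constant that depends only on $k$ and $\lambda$ (Proposition 1). This frees the upper bounds from incoherence and uniqueness assumptions.

Thus a worst-case guarantee of excess loss $\epsilon$ needs tiles of $\Theta(\epsilon^{-2})$ pixels under image-splitting. The requirement can be lowered to $\Theta(\epsilon^{-1})$, and no further.

**Relationship with other works.** The closest works are [1, 2], whose evidence on tile size is geometric and experimental. Boundary effects in convolutional coding are examined in [3, 4, 5]. In particular, [5] observes that they can reach into the interior even when the boundary is masked. Local guarantees for convolutional coding are proved in [6] under coherence conditions, which are very restrictive for smooth kernels [7]. The minimax bounds of [8, 9] measure the effect of noise and limited data, whereas ours persist with unlimited data. The distributed solver of [10] passes messages between adjacent regions, so it lies outside our model. We know of no earlier rates for the excess loss in terms of the tile size.

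Several ingredients are borrowed. Truncated proximal iterations on random windows are used for CDL in [11]. We use the rate of FISTA [12, 13], and the familiar fact that first-order methods spread information at finite speed [14]. Lower bounds from locally indistinguishable inputs are standard in distributed computing [15]. The proof of Proposition 1 is a weighted energy estimate in the manner of Agmon [16], with a weight built from the residual itself.

## 2. Preliminaries

An image is a function on the torus $\mathbb Z_\nu^2$, so $N=\nu^2$. Kernels are functions on $B=\{0,\dots,k-1\}^2$, and a *window* is a set $j+B$. We have

$$
(D\mathbf x)(i)=\sum_{m}\sum_{\alpha\in B}\mathbf d_m(\alpha)\,\mathbf x_m(i-\alpha),\qquad
(D^T\mathbf r)_m(j)=\sum_{\alpha\in B}\mathbf d_m(\alpha)\,\mathbf r(j+\alpha).
$$

Distances between pixels are taken in the maximum norm, and unmarked norms are Euclidean. We write $|\mathbf x(j)|_1=\sum_m|\mathbf x_m(j)|$, and $\mathcal E_{\mathbf s}$ for the excess loss when $P$ is concentrated on one image $\mathbf s$.

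### 2.1. Problem settings

The following assumptions hold throughout.

**Assumption 1.** All pixel values lie in $[-1,1]$.

**Assumption 2.** The parameters satisfy $k\ge2$, $M\ge1$, $0<\lambda<k$ and $n\ge2k$, and $\nu$ is a multiple of $n$.

The letters $c$ and $c'$ denote positive constants that depend only on $k,M,\lambda$.

### 2.2. Two tile frameworks

The tile of $\mathbf s$ with corner $p$ is $\tilde{\mathbf s}(i)=\mathbf s(p+i)$, $i\in\{0,\dots,n-1\}^2$. Let $\mathbf s\sim P$ and choose $p$ independently. Under *splitting*, $p$ is uniform on the grid points $(n\mathbb Z_\nu)^2$. Under *sampling*, it is uniform on $\mathbb Z_\nu^2$.

A *tile method* is any rule, possibly randomized, that receives $\nu$ and the exact law of $\tilde{\mathbf s}$ and returns $\hat{\mathbf d}\in\mathrm C$. This covers every algorithm run on independently drawn tiles, whatever its memory, running time or boundary handling. We define

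$$
\mathcal R_{\rm split}(n),\ \mathcal R_{\rm samp}(n)\ =\ \inf_{\text{tile methods}}\ \sup_{\nu,P}\ \mathbb E\,\mathcal E_P(\hat{\mathbf d})
$$

under splitting and sampling, respectively. The algorithms of [1, 2] aim at the *circular objective*

$$
F^{\rm circ}_P(\mathbf d)=n^{-2}\,\mathbb E f(\mathbf d;\tilde{\mathbf s}),
$$

in which the tile is regarded as an image on $\mathbb Z_n^2$.

### 2.3. A bound on the coefficient maps

Comparison with the zero code gives $\|\mathbf x\|_1\le N/(2\lambda)$ for a minimizer of (1). This allows single coefficients to grow with the image. They do not.

**Proposition 1** (Uniform bound on sparse codes). *For every $\mathbf d\in\mathrm C$ and every image, each minimizer $\mathbf x$ of (1) satisfies*

$$
|\mathbf x(j)|_1\le\beta:=2^{17}k^6/\lambda^5\qquad\text{for all pixels }j .
$$

The dictionary may contain repeated kernels, and the minimizer need not be unique. The proof, in Appendix B.1, uses the fact that the perimeter of a square grows only linearly with its side.

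## 3. First-order accuracy: fixed grids and circular boundaries

We begin with a guarantee for the existing schemes.

**Proposition 2** (Accuracy of the circular objective). *Under splitting or sampling, and for every $P$,*

$$
\sup_{\mathbf d\in\mathrm C}\big|F^{\rm circ}_P(\mathbf d)-F_P(\mathbf d)\big|\le k(1+k^2\beta)^2/n .
$$

*Every global minimizer of $F_P^{\rm circ}$ on $\mathrm C$ therefore has excess loss at most twice this bound.*

There are two separate obstacles to improving the order $1/n$. The first is that a fixed grid hides whatever crosses the grid lines.

**Proposition 3** (Lower bound for a fixed grid). *For every $n\ge2k$ there are two images $\mathbf s,\mathbf s'$ of side $2(M+1)n$, with the same multiset of grid tiles, such that*

$$
\max\{\mathcal E_{\mathbf s}(\mathbf d),\mathcal E_{\mathbf s'}(\mathbf d)\}\ge c/n\qquad\text{for all }\mathbf d\in\mathrm C .
$$

The second is that the circular objective undervalues features that are destroyed by cutting, wherever the cuts are made.

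**Proposition 4** (Lower bound for the circular objective). *For every $n\ge2k$ there is a distribution $P$ on $M+1$ images of side $2n$ such that, under sampling, every global minimizer of $F^{\rm circ}_P$ on $\mathrm C$ has excess loss at least $c/n$.*

Appendices B.2–B.4 contain the proofs.

## 4. Second-order accuracy: Algorithm 1

### 4.1. Improvement: stopping the sparse coding early

The exact code of a tile can be affected by the boundary at every pixel. A code computed by a limited number of proximal gradient steps is affected only near the boundary. On the rest of the tile it agrees exactly with what the same steps would produce on the whole image.

Let $J=\lfloor n/(8k)\rfloor$ and define the *core* of a tile as $\Omega=\{2Jk,\dots,n-1-2Jk\}^2$. The core contains at least a quarter of the pixels. Let $S$ be coordinatewise soft thresholding at level $\lambda/(Mk^2)$, followed by clipping to $[-\beta,\beta]$. Starting from $\mathbf x^{0}=\mathbf x^{-1}=0$, consider

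$$
\mathbf z^t=\mathbf x^t+\gamma_t(\mathbf x^t-\mathbf x^{t-1}),\qquad
\mathbf x^{t+1}=S\Big(\mathbf z^t-\frac{1}{Mk^2}D^T(D\mathbf z^t-\tilde{\mathbf s})\Big), \tag{3}
$$

where the $\gamma_t$ are the momentum coefficients of FISTA [12]. They do not depend on the data.

> **Algorithm 1: CDL from tiles (truncated coding)**
>
> **Input:** independent tiles $\tilde{\mathbf s}^{(1)},\dots,\tilde{\mathbf s}^{(T)}$ obtained by sampling.
>
> 1. For a dictionary $\mathbf d$ and a tile $\tilde{\mathbf s}$, run $J$ steps of (3) with circular boundary conditions.
> 2. Evaluate the loss on the core only:
> $$h(\mathbf d;\tilde{\mathbf s})=\frac1{|\Omega|}\sum_{i\in\Omega}\Big(\tfrac12(D\mathbf x^J-\tilde{\mathbf s})(i)^2+\lambda|\mathbf x^J(i)|_1\Big).$$
>
> **Output:** a global minimizer $\mathbf d^{(T)}$ of $\sum_{\tau=1}^Th(\,\cdot\,;\tilde{\mathbf s}^{(\tau)})$ on $\mathrm C$.

**Proposition 5** (Accuracy of Algorithm 1). *Let $G_P(\mathbf d)=\mathbb E\,h(\mathbf d;\tilde{\mathbf s})$ under sampling. For every $P$ and every $\mathbf d\in\mathrm C$,*

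$$
0\le G_P(\mathbf d)-F_P(\mathbf d)\le128Mk^4\beta^2/n^2 . \tag{4}
$$

*The right side of (4) bounds the excess loss of every global minimizer of $G_P$ on $\mathrm C$. Almost surely it also bounds $\limsup_{T\to\infty}\mathcal E_P(\mathbf d^{(T)})$.*

See Appendix B.5 for the proof. The outer minimization in Algorithm 1 is nonconvex, like (2), and we make no claim that it can be carried out efficiently.

### 4.2. Optimality of Algorithm 1

Our main result shows that the rate in (4) is a limit on the information contained in the tiles.

**Theorem 1** (Same patches, incompatible dictionaries). *For every $n\ge2k$ there are two images $\mathbf s,\mathbf s'$ of side $\nu=4k(M+3)n$ with the following properties.*

1. *Their multisets of $n\times n$ tiles, taken over all $\nu^2$ corners, are equal.*
2. *Every $\mathbf d\in\mathrm C$ satisfies $\max\{\mathcal E_{\mathbf s}(\mathbf d),\mathcal E_{\mathbf s'}(\mathbf d)\}\ge c/n^2$.*
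3. *Every optimal dictionary for $\mathbf s$ is at distance at least $c/n$ from every optimal dictionary for $\mathbf s'$.*

Both images contain long straight lines carrying a ripple of period $k$ and amplitude of order $1/n$. A plain line is best coded by the constant kernel, which has a spectral zero at the frequency of the ripple. That kernel can still reproduce the ripple if the ripple reverses its sign every $\mathcal O(n)$ pixels. If the sign never changes, it pays to tilt the kernel by order $1/n$. The reversals are arranged so that patch statistics cannot reveal whether any line keeps its sign throughout. Appendix B.6 contains the proof.

**Theorem 2** (Minimax rates). *Under Assumptions 1 and 2,*

$$
\frac cn\le\mathcal R_{\rm split}(n)\le\frac{c'}n,\qquad
\frac c{n^2}\le\mathcal R_{\rm samp}(n)\le\frac{c'}{n^2}.
$$

This follows from the preceding results (Appendix B.7). With Propositions 2 and 4, it gives Table 1.

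### 4.3. Well-conditioned codes

Assumption 2 of [1] bounds the Gram matrix of the active atoms from below, for all signals and all dictionaries. We have not imposed it. For $M\ge2$ it fails as soon as some code is nonzero, since an active kernel can be repeated. A version at one optimal dictionary, together with a margin, does improve the rate.

**Proposition 6** (Exponential accuracy). *Let $\kappa,\mu>0$, and let $\mathbf d$ be a minimizer of $F_P$. Suppose that for $P$-almost every $\mathbf s$, problem (1) has a minimizer $\mathbf x^*$ whose support $\Lambda$ satisfies*

$$
\|D\mathbf w\|^2\ge\kappa\|\mathbf w\|^2\ \text{ for all $\mathbf w$ supported on }\Lambda,\qquad
|D^T(\mathbf s-D\mathbf x^*)|\le\lambda-\mu\ \text{ off }\Lambda . \tag{5}
$$

*If (3) is run with all $\gamma_t=0$, then every global minimizer of $G_P$ has excess loss at most $e^{-c_1J}$, where $c_1>0$ depends only on $k,M,\lambda,\kappa,\mu$. The examples of Propositions 3 and 4 satisfy this hypothesis with $\kappa,\mu$ independent of $n$.*

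On this class, proved in Appendix B.8 to contain both examples, the fixed grid and the circular objective still lose order $1/n$, although exponential accuracy is possible. The two images of Theorem 1 cannot both satisfy the hypothesis with constants independent of $n$.

## 5. Conclusions

For bounded images and fixed $k,M,\lambda$, the circular objective of [1] makes order-optimal use of a fixed grid. Its worst-case error $1/n$ can be reduced to $1/n^2$, but only by changing both the grid and the objective. No method that sees only unpositioned tiles does better.

These are worst-case statements. The hard images depend on $n$, and the constants in the upper and lower bounds are far apart, so the results do not conflict with the experiments of [1] on natural images. We have not determined the sharp dependence on $k$, $M$ and $\lambda$.

## Appendix A. Details of the test images

### A.1. Kernels and constants

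Let $\psi_0$ be the kernel with all entries $1/k$, and let $\psi_{-1}$ be $\psi_0$ with its first column negated. Choose distinct unit kernels $\psi_1,\dots,\psi_M\ne\psi_0$ with positive entries, so close to $\psi_0$ that $\lambda\|\psi_m\|_\infty<1$. This is possible because $\lambda<k$.

Fix $\rho\in(0,1)$ such that the points $\pm\psi_m$, $-1\le m\le M$, are pairwise at least $2\rho$ apart and all their entries have modulus at least $\rho$. Deleting an entry of any $\psi_m$ then leaves norm at most $1-\rho^2/2$. Fix $b>0$ such that

$$
b\le\lambda\rho^2/2,\qquad(\lambda+2b)\|\psi_m\|_\infty\le1\ \text{ for all }m,
$$

and put

$$
a=\lambda+b,\qquad f_0=\tfrac12\lambda^2+\lambda b=\tfrac12(a^2-b^2).
$$

These choices depend only on $k,M,\lambda$. They give

$$
a(1-\rho^2/2)\le\lambda(1-\rho^4/4)<\lambda. \tag{6}
$$

For $\mathbf d\in\mathrm C$ define

$$
\varepsilon_m(\mathbf d)=\min\Big\{\rho,\ \min_{m',\pm}\|\mathbf d_{m'}\pm\psi_m\|\Big\}.
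$$

We say that $\mathbf d$ *serves* $m$ if $\varepsilon_m(\mathbf d)<\rho$. Each kernel can account for only one such index, so a dictionary serves at most $M$ indices. Since $\|\mathbf d_{m'}\|\le1$, expanding $\|\mathbf d_{m'}\pm\psi_m\|^2$ gives

$$
|\langle\mathbf d_{m'},\psi_m\rangle|\le1-\tfrac12\min_\pm\|\mathbf d_{m'}\pm\psi_m\|^2\le1-\tfrac12\varepsilon_m(\mathbf d)^2 . \tag{7}
$$

### A.2. Components and dual certificates

Call $\mathbf r$ *feasible* if $\|D^T\mathbf r\|_\infty\le\lambda$, and call $\langle\mathbf r,\mathbf s\rangle-\frac12\|\mathbf r\|^2$ its *value*. The value of a feasible $\mathbf r$ is a lower bound for $f(\mathbf d;\mathbf s)$. Indeed, $\frac12\|\mathbf s-D\mathbf x\|^2\ge\langle\mathbf r,\mathbf s-D\mathbf x\rangle-\frac12\|\mathbf r\|^2$ and $\lambda\|\mathbf x\|_1\ge\langle\mathbf r,D\mathbf x\rangle$.

We build images from three kinds of components on a zero background.

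- A *spot of type $m$* is $\pm a\psi_m$ placed on a window. Its *weight* is $1$.
- A *fragment* is a spot with at least one pixel set to zero.
- A *line* occupies $k$ consecutive full rows and has value $(a+z(u))/k$ in column $u$, where $z$ has mean zero and $|z|\le b$. It has type $0$ and weight $\nu/k$.

All of them satisfy Assumption 1. Components are *separated* if no window meets two of them. In that case a sum of feasible vectors supported on the individual components is feasible, and the values add. The losses of codes whose reconstructions are supported on the individual components also add.

**Lemma 1** (Certificates for components). *Let $\mathbf d\in\mathrm C$.*

1. *A spot or line of type $m$ supports a feasible vector with value at least $f_0+b^2\varepsilon_m(\mathbf d)^2/4$ per unit weight.*
2. *A fragment is itself feasible. So is a spot of a type that $\mathbf d$ does not serve, and its value is $f_0+b^2/2$.*
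3. *If $\psi_m$ is a kernel of $\mathbf d$, a spot of type $m$ has a code with loss $f_0$.*

*Proof.* Write $\varepsilon=\varepsilon_m(\mathbf d)$. Define the template of a spot as the spot divided by $a$, and the template of a line as the constant $1/k$ on its rows. On any window the template is either a full copy of $\pm\psi_m$ or has norm at most $1-\rho^2/2$. By (7), its correlation with every shifted kernel has modulus at most $1-\varepsilon^2/2$.

Put $\tau=b\varepsilon^2/2$. Since $b\le\lambda$, the template multiplied by $\lambda+\tau$ is feasible. Its value per unit weight is

$$
(\lambda+\tau)a-\tfrac12(\lambda+\tau)^2=f_0+\tau b-\tfrac12\tau^2\ge f_0+\tfrac12\tau b .
$$

This proves part 1. In part 2 all correlations are at most $a(1-\rho^2/2)$ in modulus, so (6) applies. For part 3, use the single coefficient $\pm b$. ∎

## Appendix B. Proofs of the propositions and theorems

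### B.1. Proof of Proposition 1

Let $\mathbf r=\mathbf s-D\mathbf x$. Optimality of $\mathbf x$ gives

$$
\mathbf x_m(j)\,(D^T\mathbf r)_m(j)=\lambda|\mathbf x_m(j)|\qquad\text{for all }m,j. \tag{8}
$$

Fix a pixel $j_0$. For $q\ge0$, let $R_q$ be the ring of pixels whose distance from $j_0$ lies in $[qk,(q+1)k)$. Then $|R_q|\le\sigma_q^2$, where $\sigma_q=2k\sqrt{2q+1}$. A window meets at most two rings, which are consecutive, and $j_0+B\subset R_0$.

Let $e_q$ be the norm of $\mathbf r$ on $R_q$. Put $\varphi_0=1$ and, for $q\ge1$,

$$
\varphi_q=\begin{cases}\varphi_{q-1}(1-\lambda/e_q),&e_q>\lambda,\\0,&e_q\le\lambda.\end{cases}
$$

In both cases $0\le(\varphi_{q-1}-\varphi_q)e_q\le\lambda\varphi_{q-1}$. Let $\varphi$ be the image equal to $\varphi_q$ on $R_q$.

*Weighted energy inequality.* If $R_q$ is the innermost ring met by $j+B$, then

$$
(D^T(\varphi\mathbf r))_m(j)=\varphi_q(D^T\mathbf r)_m(j)-(\varphi_q-\varphi_{q+1})\sum_{\alpha:\ j+\alpha\in R_{q+1}}\mathbf d_m(\alpha)\mathbf r(j+\alpha).
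$$

By Cauchy–Schwarz, the last term has modulus at most $(\varphi_q-\varphi_{q+1})e_{q+1}\le\lambda\varphi_q$. With (8), this shows that every product $\mathbf x_m(j)(D^T(\varphi\mathbf r))_m(j)$ is nonnegative. For $j=j_0$ the last term is absent, and the product equals $\lambda|\mathbf x_m(j_0)|$. Summing over $m$ and $j$, and using $|\mathbf s|\le1$, we obtain

$$
\lambda|\mathbf x(j_0)|_1\le\langle D\mathbf x,\varphi\mathbf r\rangle=\langle\mathbf s-\mathbf r,\varphi\mathbf r\rangle\le\sum_{q\ge0}\varphi_qe_q(\sigma_q-e_q). \tag{9}
$$

*Telescoping.* Put $q_0=256k^2/\lambda^2$ and $V_q=k^2(q+q_0)^2$. We claim that

$$
\varphi_qe_q(\sigma_q-e_q)\le\varphi_{q-1}V_{q-1}-\varphi_qV_q\qquad(q\ge1). \tag{10}
$$

This is clear if $e_q\le\lambda$. Otherwise it follows from

$$
(V_q-V_{q-1})+(e_q-\lambda)(\sigma_q-e_q)\le\lambda V_q/e_q . \tag{11}
$$

To prove (11), let $y=k\sqrt{q+q_0}$. Then

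$$
y\ge16k^2/\lambda>\lambda,\qquad\sigma_q^2\le8y^2,\qquad V_q-V_{q-1}\le2y^2,\qquad V_q=y^4/k^2 .
$$

If $e_q\ge4y$, the left side of (11) is at most $2y^2-3y^2<0$. If $\lambda<e_q<4y$, it is at most $2y^2+\sigma_q^2/4\le4y^2$, while the right side is at least $\lambda y^3/(4k^2)\ge4y^2$. This proves (10).

The term $q=0$ of (9) is at most $\sigma_0^2/4=k^2$. By (10), the other terms sum to at most $V_0=2^{16}k^6/\lambda^4$. Since $\lambda<k$, we conclude that $\lambda|\mathbf x(j_0)|_1\le2^{17}k^6/\lambda^4$. ∎

### B.2. Proof of Proposition 2

Partition an image into tiles by a grid with any offset. A code on the image is the same thing as a family of codes on the tiles, with the same total $\ell_1$ norm. Proposition 1 applies on both $\mathbb Z_\nu^2$ and $\mathbb Z_n^2$. We may therefore restrict the whole-image problem and the tile problems to codes with $|\mathbf x(j)|_1\le\beta$ everywhere.

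For such a code, the whole-image reconstruction and the circular tile reconstruction agree outside the first $k-1$ rows and columns of each tile. At the remaining pixels, of which there are at most $2kn$ per tile, both residuals are bounded by $1+k^2\beta$. The two losses, and hence their minima, differ by at most $kn(1+k^2\beta)^2$ per tile.

Divide by $N$ and take expectations. For sampling, average also over the $n^2$ offsets of the grid. ∎

### B.3. Proof of Proposition 3

Let $U$ be the tile equal to $a/k$ on columns $n-1,0,\dots,k-2$ and rows $2kt,\dots,2kt+k-1$, for $0\le t<\lfloor n/(2k)\rfloor$, and zero elsewhere. Two horizontally adjacent copies of $\pm U$ form spots across their common edge. These have type $0$ if the signs agree and type $-1$ if they differ.

Let $\nu=2(M+1)n$. In $\mathbf s$, fill tile row $0$ with $U$ and tile row $1$ with $-U$. In $\mathbf s'$, fill both rows with $U,-U,U,-U,\dots$. In both images, for $1\le m\le M-1$, place $\lfloor\nu/(2k)\rfloor$ spots $a\psi_m$ at spacing $2k$ along the top of tile row $m+1$.

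The two multisets of grid tiles are equal, and the spots in each image are separated. Each image uses $M$ types, with at least $\nu/(4k)$ spots of each. By Lemma 1, its optimal loss is $f_0$ times its number of spots.

Any dictionary fails to serve one of the $M+1$ types $-1,0,\dots,M-1$. On an image containing that type, parts 1 and 2 of Lemma 1 give excess loss at least

$$
\frac{b^2}{2}\cdot\frac{\nu}{4k}\cdot\frac1{\nu^2}=\frac{b^2}{16k(M+1)n}.\qquad∎
$$

### B.4. Proof of Proposition 4

Define the *gain* on an image or tile as $\frac12\|\mathbf s\|^2-f(\mathbf d;\mathbf s)$, divided by the number of pixels. It is nonnegative, and minimizing an expected loss is the same as maximizing the expected gain.

Let $\nu=2n$ and $\mathbf s_0\equiv a/k$. For $1\le m\le M$, let $\mathbf s_m$ consist of $K=\lfloor n/(2k)\rfloor^2$ spots $a\psi_m$ with corners $2k(t_1,t_2)$, $0\le t_1,t_2<\lfloor n/(2k)\rfloor$.

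*Gains on $\mathbf s_0$.* The constant $\lambda/k$ is always feasible. If $\mathbf d$ does not serve $0$, then $\mathbf s_0$ itself is feasible by (6) and (7). If $\psi_0$ is a kernel, the constant code $b/k^2$ has loss $f_0/k^2$ per pixel. So the gain is at most $g_0=b^2/(2k^2)$, equals $g_0$ when $\psi_0$ is a kernel, and vanishes when $0$ is not served. The same holds on every tile of $\mathbf s_0$.

*Gains on $\mathbf s_m$, $m\ge1$.* By Lemma 1, the whole-image gain is at most $g=Kb^2/(8n^2)$. Note that $b^2/(128k^2)\le g\le g_0$.

A tile of $\mathbf s_m$ is a cyclic shift of the restriction of $\mathbf s_m$ to $\{0,\dots,n-1\}^2$, with some pixels set to zero. It therefore consists of separated spots and fragments on $\mathbb Z_n^2$. A given spot survives intact with probability $(n-k+1)^2/(2n)^2$. By Lemma 1, the expected tile gain is at most $\theta g$, where

$$
\theta=\Big(1-\frac{k-1}{n}\Big)^2 .
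$$

Both bounds are attained when $\psi_m$ is a kernel. Both gains vanish when $m$ is not served.

*The distribution.* Give probability $w$ to each of $\mathbf s_1,\dots,\mathbf s_M$, and probability $w(1+\theta)g/(2g_0)\le w$ to $\mathbf s_0$. Normalization gives $w\ge1/(M+1)$.

A dictionary that does not serve $0$ has expected tile gain at most $M\theta wg$. The dictionary $(\psi_0,\dots,\psi_{M-1})$ achieves $\big((M-1)\theta+\frac{1+\theta}2\big)wg$, which is larger. Hence every minimizer of $F_P^{\rm circ}$ serves $0$, and so fails to serve some $m\ge1$.

Its whole-image gain is then at most $\big(M-1+\frac{1+\theta}2\big)wg$, while $(\psi_1,\dots,\psi_M)$ achieves the optimal gain $Mwg$. Its excess loss is at least

$$
\frac{(1-\theta)wg}{2}\ge\frac{(k-1)b^2}{256k^2(M+1)n}.\qquad∎
$$

### B.5. Proof of Proposition 5

If $J=0$, then $G_P$ is the per-pixel loss of the zero code. Thus $0\le G_P-F_P\le\frac12$, and (4) holds because $n<8k$ and $\beta\ge1$. Assume now that $J\ge1$.

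The operator $D^TD$ couples only positions at distance at most $k-1$, and $S$ acts coordinatewise. By induction, $\mathbf x^t(i)$ is a fixed function of the pixels within distance $t(k-1)$ of $i$. This function does not depend on $i$ or on the torus. The summand of $h$ at $i$ is therefore a fixed function of the pixels within distance $(J+1)(k-1)\le2Jk$.

For $i\in\Omega$, all these pixels lie inside the tile. So the summand equals the one at $p+i$ obtained by running (3) on the whole image. Under sampling, $p+i$ is uniform on $\mathbb Z_\nu^2$. Hence

$$
G_P(\mathbf d)=\frac1N\,\mathbb E\,l\big(\mathbf d,\mathbf x^J(\mathbf s);\mathbf s\big)\ge F_P(\mathbf d), \tag{12}
$$

where $\mathbf x^J(\mathbf s)$ is the whole-image iterate. This argument applies to any fixed coefficients $\gamma_t$.

We use the following result [12, Thm. 4.4], [13, Thm. 10.34]. Consider the sum of a convex function with $L_0$-Lipschitz gradient and a proper closed convex function, and let $\mathbf x^*$ be a minimizer. After $J\ge1$ steps of FISTA with step size $1/L_0$, the objective gap is at most $2L_0\|\mathbf x^0-\mathbf x^*\|^2/(J+1)^2$.

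Here $\|D\mathbf x\|\le\sum_m\|\mathbf d_m\|_1\|\mathbf x_m\|\le k\sqrt M\|\mathbf x\|$, so we may take $L_0=Mk^2$. Iteration (3) is FISTA for (1) restricted to the box $\|\mathbf x\|_\infty\le\beta$. By Proposition 1, the box contains all minimizers of (1), and $\|\mathbf x^*\|^2\le N\beta^2$. Since $J+1\ge n/(8k)$, we obtain (4).

If $\hat{\mathbf d}$ minimizes $G_P$ and $\mathbf d^*$ minimizes $F_P$, then $F_P(\hat{\mathbf d})\le G_P(\hat{\mathbf d})\le G_P(\mathbf d^*)$. Therefore

$$
\mathcal E_P(\hat{\mathbf d})\le G_P(\mathbf d^*)-F_P(\mathbf d^*). \tag{13}
$$

Finally, $h$ is continuous on the compact set $\mathrm C\times[-1,1]^{\tilde N}$. By the uniform law of large numbers [17, Example 19.8], its empirical mean converges to $G_P$ uniformly on $\mathrm C$, almost surely. Thus $G_P(\mathbf d^{(T)})\to\min_{\mathrm C}G_P$, and the last claim follows. ∎

### B.6. Proof of Theorem 1

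Let $\nu=4k(M+3)n$. A bar denotes the average over columns $u\in\mathbb Z_\nu$. Put

$$
v(u)=\cos(2\pi u/k),\qquad\omega=\overline{v^2}\in\{\tfrac12,1\},\qquad\delta=\frac{b}{8kn}.
$$

**Step 1: the images.** Divide the columns into blocks of width $kn$. A sign pattern $\sigma\in\{\pm1\}^{\mathbb Z_4}$ defines a line with ripple

$$
z(u)=\delta\,\sigma_{\lfloor u/(kn)\rfloor}\,v(u).
$$

Call the line *steady* if $\sigma$ is constant, and *balanced* if the entries of $\sigma$ sum to zero.

Each image contains $M+3$ horizontal bands of height $n$, starting at rows $0,2n,4n,\dots$, and is zero elsewhere. Each of the first four bands contains $\lfloor n/(2k)\rfloor$ copies of one line, starting at rows $0,2k,4k,\dots$ of the band. The sign patterns are as follows.

| | Band 1 | Band 2 | Band 3 | Band 4 |
|---|---|---|---|---|
| $\mathbf s$ | $+\,+\,+\,+$ | $-\,-\,-\,-$ | $+\,-\,+\,-$ | $-\,+\,-\,+$ |
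| $\mathbf s'$ | $+\,+\,-\,-$ | $+\,-\,-\,+$ | $-\,-\,+\,+$ | $-\,+\,+\,-$ |

For $1\le m\le M-1$, band $m+4$ is the same in both images. It contains $\lfloor n/(2k)\rfloor\times\nu/(2k)$ spots $a\psi_m$ at spacing $2k$.

All components are separated. A band of lines has weight $W=\lfloor n/(2k)\rfloor\,\nu/k$, and a band of spots has weight $W/2$. Moreover,

$$
W/N\ge\frac{1}{16k^3(M+3)} . \tag{14}
$$

Let $f_*$ be $f_0$ times the total weight, which is the same for both images.

**Step 2: the tiles agree.** A tile meets at most one band and at most two consecutive column blocks. In either row of the table, at any two cyclically consecutive positions, the four patterns show each of the four sign pairs exactly once.

Fix the column of the corner and its row relative to a band of lines. The four resulting tiles of $\mathbf s$ are then the four resulting tiles of $\mathbf s'$, in some order. Tiles that meet no band of lines are identical in the two images. This proves part 1.

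**Step 3: codes for the lines.** For $0\le\varepsilon<1$, put $\eta=1-\sqrt{1-\varepsilon^2}\le\varepsilon^2$. Let $\psi^\varepsilon$ be the kernel whose entries in column $t$ equal

$$
\frac1k\Big(1-\eta+\frac{\varepsilon\,v(t)}{\sqrt\omega}\Big),\qquad0\le t<k .
$$

It has unit norm, and $\psi^0=\psi_0$. Define

$$
A\xi(u)=\frac1k\sum_{t=0}^{k-1}\xi(u-t),\qquad H\xi(u)=\frac1{k\sqrt\omega}\sum_{t=0}^{k-1}v(t)\,\xi(u-t).
$$

Then $A1=1$, $Av=0$, $H1=0$ and $Hv=\sqrt\omega\,v$. For every $\xi$ we also have $\overline{H\xi}=0$ and $|H\xi|\le\max|\xi|$.

Code a line with the kernel $\psi^\varepsilon$ and coefficients $\xi(u)/k$ along its first row. The reconstruction is supported on the line, and the loss per unit weight is

$$
\tfrac12\,\overline{\big(a+z-(1-\eta)A\xi-\varepsilon H\xi\big)^2}+\lambda\,\overline{|\xi|}. \tag{15}
$$

*Steady lines.* Here $z=\pm\delta v$. Take $\xi=b(1\pm v)\ge0$. Then (15) equals

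$$
\tfrac12(\lambda+\eta b)^2+\tfrac12\omega(\delta-\varepsilon b\sqrt\omega)^2+\lambda b
\ \le\ f_0+\tfrac12\omega\delta^2-\tfrac13b\delta\varepsilon+2\lambda b\varepsilon^2, \tag{16}
$$

where we used $b\le\lambda$ and $\omega^{3/2}\ge\frac13$.

*Balanced lines.* Over one period $4kn$, the ripple $z$ has $4n$ terms in each residue class modulo $k$, and they sum to zero. Taking partial sums within each class gives a periodic function $Z$ with

$$
Z(u)-Z(u-k)=z(u),\qquad|Z|\le4n\delta .
$$

Take $\xi(u)=b+k\big(Z(u)-Z(u-1)\big)$. Then $A\xi=b+z$ and $\overline\xi=b$. Since $8kn\delta=b$, we also have $0\le\xi\le2b$.

The residual in (15) is $\lambda+E$, with $E=\eta(b+z)-\varepsilon H\xi$. We have $\overline E=\eta b$ and $|E|\le4b\varepsilon$. So (15) is at most

$$
f_0+\lambda\eta b+8b^2\varepsilon^2\le f_0+9\lambda b\varepsilon^2 . \tag{17}
$$

**Step 4: the optimal losses.** Use the dictionary $(\psi^\varepsilon,\psi_1,\dots,\psi_{M-1})$, and code the spots by part 3 of Lemma 1.

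All lines of $\mathbf s'$ are balanced. Taking $\varepsilon=0$ in (17) gives loss at most $f_*$, and part 1 of Lemma 1 shows that no dictionary does better. Hence

$$
\min_{\mathrm C}f(\,\cdot\,;\mathbf s')=f_* . \tag{18}
$$

The image $\mathbf s$ has two steady bands and two balanced bands. By (16) and (17), its loss is at most

$$
f_*+2W\big(\tfrac12\omega\delta^2-\tfrac13b\delta\varepsilon+11\lambda b\varepsilon^2\big).
$$

Taking $\varepsilon=\delta/(66\lambda)$ gives

$$
\min_{\mathrm C}f(\,\cdot\,;\mathbf s)\le f_*+W\omega\delta^2-\frac{Wb\delta^2}{198\lambda}. \tag{19}
$$

**Step 5: every dictionary fails on one image.** Let $\varepsilon_*=\delta/(1600\lambda)<\rho$, and let $\mathbf d\in\mathrm C$.

*Case I: $\varepsilon_m(\mathbf d)\ge\varepsilon_*$ for some $0\le m\le M-1$.* The components of type $m$ have total weight at least $W/2$. By part 1 of Lemma 1 and (18),

$$
\mathcal E_{\mathbf s'}(\mathbf d)\ge\frac WN\cdot\frac{b^2\varepsilon_*^2}{8}. \tag{20}
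$$

*Case II: $\varepsilon_m(\mathbf d)<\varepsilon_*$ for all $0\le m\le M-1$.* These $M$ indices use up all $M$ kernels. So one kernel lies within $\varepsilon_*$ of $\psi_0$ or $-\psi_0$, and the others are at distance at least $\rho$ from both.

On a steady line with $z=\pm\delta v$, let $\mathbf r$ have value

$$
\big(\lambda-\varepsilon_*\delta\pm\delta v(u)\big)/k
$$

in column $u$, and let it vanish off the line. We check that $\mathbf r$ is feasible. On a window contained in the line it equals $(\lambda-\varepsilon_*\delta)\psi_0\pm\delta\chi$, where $\|\chi\|\le1$ and $\chi\perp\psi_0$.

- The kernel near $\pm\psi_0$ has correlation at most $\varepsilon_*$ with $\chi$ in modulus. Its correlation with $\mathbf r$ is therefore at most $(\lambda-\varepsilon_*\delta)+\delta\varepsilon_*=\lambda$ in modulus.
- For every other kernel, (7) gives the bound $\lambda(1-\rho^2/2)+\delta$. This is at most $\lambda$, because $\delta\le b\le\lambda\rho^2/2$.
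- On a window not contained in the line, $\mathbf r$ has norm at most $\lambda(1-\rho^2/2)+\delta\le\lambda$.

The value of $\mathbf r$ per unit weight is

$$
(\lambda-\varepsilon_*\delta)a-\tfrac12(\lambda-\varepsilon_*\delta)^2+\tfrac12\omega\delta^2
\ \ge\ f_0+\tfrac12\omega\delta^2-2b\varepsilon_*\delta .
$$

Use this certificate on all steady lines and part 1 of Lemma 1 on all other components. This gives

$$
f(\mathbf d;\mathbf s)\ge f_*+W\omega\delta^2-\frac{Wb\delta^2}{400\lambda}.
$$

Subtracting (19), we obtain

$$
\mathcal E_{\mathbf s}(\mathbf d)\ge\frac WN\cdot\frac{b\delta^2}{400\lambda}. \tag{21}
$$

Both $\delta$ and $\varepsilon_*$ are constant multiples of $1/n$. So (14), (20) and (21) prove part 2.

By (18) and part 1 of Lemma 1, an optimal dictionary for $\mathbf s'$ has $\varepsilon_m=0$ for all $0\le m\le M-1$. By (21), an optimal dictionary for $\mathbf s$ falls under Case I. Each $\varepsilon_m$ is $1$-Lipschitz in $\mathbf d$, so the two dictionaries are at distance at least $\varepsilon_*$. This proves part 3. ∎

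### B.7. Proof of Theorem 2

Minimizing $F_P^{\rm circ}$ or $G_P$ is a tile method, so Propositions 2 and 5 give the upper bounds.

Under splitting, a tile method has the same output distribution on the two images of Proposition 3. The sum of its two expected excess losses is at least $c/n$, so one of them is at least $c/(2n)$. Under sampling, the same argument applies to the images of Theorem 1. ∎

### B.8. Proof of Proposition 6

Fix $\mathbf s$, and write $l(\mathbf x)=l(\mathbf d,\mathbf x;\mathbf s)$ and $\mathbf r^*=\mathbf s-D\mathbf x^*$. For $\|\mathbf x\|_\infty\le\beta$, put $\mathbf w=\mathbf x-\mathbf x^*$ and $\Delta(\mathbf x)=l(\mathbf x)-l(\mathbf x^*)$. Optimality gives (8) and $\|D^T\mathbf r^*\|_\infty\le\lambda$. With (5), we obtain

$$
\Delta(\mathbf x)=\tfrac12\|D\mathbf w\|^2+\lambda\|\mathbf x\|_1-\langle D^T\mathbf r^*,\mathbf x\rangle\ge\tfrac12\|D\mathbf w\|^2+\frac\mu\beta\|\mathbf w_{\Lambda^c}\|^2
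$$

and

$$
\kappa\|\mathbf w_\Lambda\|^2\le2\|D\mathbf w\|^2+2Mk^2\|\mathbf w_{\Lambda^c}\|^2 .
$$

Hence $Mk^2\|\mathbf w\|^2\le K_0\Delta(\mathbf x)$, for some $K_0\ge1$ depending only on $k,M,\lambda,\kappa,\mu$.

With $\gamma_t=0$, the iterate $\mathbf x^{t+1}$ minimizes the usual quadratic majorant of $l$ at $\mathbf x^t$ over the box. Therefore

$$
l(\mathbf x^{t+1})\le l(\mathbf y)+\tfrac12Mk^2\|\mathbf y-\mathbf x^t\|^2
$$

for every $\mathbf y$ in the box. Take $\mathbf y=\mathbf x^t+(\mathbf x^*-\mathbf x^t)/K_0$. Convexity gives

$$
\Delta(\mathbf x^{t+1})\le\Big(1-\frac1{2K_0}\Big)\Delta(\mathbf x^t).
$$

Since $\Delta(0)\le N/2$, the first claim follows from (12) and (13), with $c_1=1/(2K_0)$.

In the examples of Propositions 3 and 4, the optimal dictionaries described in their proofs code each spot by one atom. The active atoms are orthonormal, and every inactive atom has correlation at most $\lambda(1-\rho^2/2)$ in modulus with the residual. The image $\mathbf s_0$ has the zero code, with correlations bounded by (6). So (5) holds with $\kappa=1$ and $\mu=\lambda\rho^4/4$. ∎
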